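# Histogram selection with cells of logarithmic size: exact penalty thresholds in non Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sauvé proved an oracle inequality for penalized least squares histograms in fixed design regression, for i.i.d. errors with exponential moments and partitions built from cells of at least $(\log n)^2$ points. For any fixed error law of this kind, we determine what remains true with cells of $c\log n$ points. In the worst case over weighted collections, and for change-points on a regular grid, the Gaussian penalty constant must be multiplied by an explicit factor $\kappa(c)$. For CART pruning, in the worst case over fixed maximal trees, we characterize the critical constant by comparing the Cramér transform of the errors with a family of universal curves. Above these thresholds an oracle inequality holds for every regression function. Below them we construct examples where it fails by a power of $n$. The thresholds diverge as $c\to0$ unless the errors are sub-Gaussian. The CART threshold is exactly the Gaussian one for all large enough $c$, even when $\kappa(c)>1$ for every $c$.

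**Mathematics Subject Classification.** 62G08, 60F10.

**Keywords and phrases:** CART, change-points, large deviations, minimal penalties, oracle inequalities.

## 1. Introduction

Suppose that one observes
$$Y_i=s(x_i)+\varepsilon_i,\qquad 1\le i\le n,$$
at deterministic points $x_i$. The errors are i.i.d., centered, and have exponential moments near $0$. Their law $P$ does not depend on $n$, and we normalize their variance to $1$.

Let $M_0$ be a partition of the design whose cells contain at least $N_{min}$ points, and let $\mathcal M_n$ be a collection of partitions obtained by merging cells of $M_0$. Write $s_M$ and $\hat s_M$ for the projections of $s$ and $Y$ on the functions that are constant on the cells of $M$, and $\|\cdot\|_n$ for the empirical norm. A partition $\hat M$ is chosen by minimizing $\|Y-\hat s_M\|_n^2+\mathrm{pen}(M)$ over $\mathcal M_n$. The goal is the oracle inequality
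$$\mathbb E\|s-\hat s_{\hat M}\|_n^2\le C\inf_{M\in\mathcal M_n}\left\{\|s-s_M\|_n^2+\mathrm{pen}(M)\right\}.\tag{1}$$

Sauvé [14] obtained such a bound for collections of exponential complexity, and applied it to change-point detection and to CART pruning. She assumes $N_{min}\ge(\log n)^2$, and her penalty involves a bound on $\|s\|_\infty$. Baraud [3, Proposition 1] removed the latter bound, still with $N_{min}$ of order $(\log n)^2$. Neither paper identifies the smallest admissible cells or constants. We show that the two questions are linked, and we answer them together for $N_{min}\ge c\log n$.

- For general weighted collections, the Gaussian penalty of Birgé and Massart [5] must be multiplied by a factor $\kappa(c)$, and no smaller factor works for all collections. The same number is the threshold for change-points on a regular grid.
- For the pruning of fixed trees, the worst case threshold is a different quantity $\alpha^*(c)$. It stays exactly at its Gaussian value as long as $\kappa(c)\le 11/9$, and it equals $1+\kappa(c)\log4+o(1)$ when $\kappa(c)\to\infty$. This is our main result.

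In particular, for every law $P$ that is not sub-Gaussian, $\log n$ is the exact order of cell size required by Sauvé's theorem.

Minimal penalties were introduced for Gaussian errors in [6]; see the survey [2]. Sufficient penalties for regression trees are given in [11] for Gaussian and bounded errors, and in [19] under Orlicz conditions. The factor $\kappa(c)$ comes from the Erdős–Rényi law [10]. Its analogue without a length constraint governs the largest standardized increment of a random walk [12, 16]. Those results concern a single cell. In a tree, an atypical leaf can only be isolated by paying for a whole branch, whose price is itself random. This leads to a recursion of the type studied for the Derrida–Retaux model [8] and for parking on trees [1], where it is already observed that one large value at a deep vertex can reach the root. We need the exact condition under which this recursion is stable against rare large values at the leaves.

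Section 2 fixes the notation and Section 3 states the results. Section 4 gives the two inequalities behind the upper bounds. The remaining proofs are in Sections 5 and 6.

## 2. The statistical framework

### 2.1. The random perturbations

Let $I(a)=\sup_t\{ta-\log\mathbb Ee^{t\varepsilon_1}\}$ and $A(r)=\max\{|a|:I(a)\le r\}$. Since $I(a)\sim a^2/2$ at $0$, we have $A(r)^2\sim2r$ at $0$. The function $A$ is the maximum of two concave nondecreasing functions vanishing at $0$. It is therefore continuous, and $A(tr)\le tA(r)$ for $t\ge1$. For $c>0$, set
$$g_c(u)=cA(u/c)^2,\qquad \kappa(c)=\sup_{0<u\le1}\frac{g_c(u)}{2u}=\sup_{0<r\le1/c}\frac{A(r)^2}{2r}.$$
The function $\kappa$ is continuous, nonincreasing, and tends to $1$ at infinity. By Legendre duality, it is bounded if and only if $P$ is sub-Gaussian. For Gaussian errors, $\kappa\equiv1$.

For a set $J$ of $|J|$ design points, put $Z_J=|J|^{-1/2}\sum_{i\in J}\varepsilon_i$. Each moment of $Z_J$ is bounded uniformly in $J$, and Chernoff's bound gives
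$$\mathbb P\left(Z_J^2>|J|A(r)^2\right)\le2e^{-r|J|}.\tag{2}$$
Conversely, if $0<g<g_c(u)$, convexity of $I$ provides $a$ with $ca^2>g$ and $cI(a)<u$. By Cramér's theorem, for $|J|=\lceil c\log n\rceil$ and $n$ large,
$$\mathbb P\left(Z_J^2\ge g\log n\right)\ge n^{-u}.\tag{3}$$

### 2.2. The piecewise constant estimators

We identify functions with vectors of $\mathbb R^n$, with Euclidean norm $\|\cdot\|=\sqrt n\,\|\cdot\|_n$. Let $S_M$ be the histogram space of $M$. Let $\Pi_S$ be the orthogonal projection on a subspace $S$, and $\Pi_M=\Pi_{S_M}$. We use the unnormalized quantities
$$p(M)=n\,\mathrm{pen}(M),\qquad\chi_M^2=\|\Pi_M\varepsilon\|^2=\sum_{J\in M}Z_J^2.$$
Throughout, $G$ is a standard Gaussian vector, $G_J=|J|^{-1/2}\sum_{i\in J}G_i$, and $\xi$ is a standard Gaussian variable. Penalties are nonnegative and $n\ge2$.

We say that a sequence of procedures *overfits* if, for $s=0$ and some $\delta>0$,
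$$\mathbb P\left(\|s-\hat s_{\hat M}\|_n^2\ge n^{\delta-1}\right)\to1.$$
In all our examples the infimum in (1) is $O(\log n/n)$ at $s=0$, so overfitting violates (1) by a power of $n$. When $s=0$, the partition $\hat M$ maximizes $\chi_M^2-p(M)$, whence
$$\|s-\hat s_{\hat M}\|^2\ge\max_M\{\chi_M^2-p(M)\}.\tag{4}$$

## 3. The main theorems

Besides general collections, we study the two examples of [14].

**Example 1.** Let $N=\lceil c\log n\rceil\le n$ and $D_0=\lfloor n/N\rfloor$. The *regular* partition $M_0$ consists of $D_0$ intervals of $N$ consecutive indices, the last one also receiving the remainder. The collection $\mathcal M_n^1$ contains all partitions into intervals built from $M_0$.

**Example 2.** A deterministic binary tree of recursive splits is given, and its leaves form $M_0$. Call a set $T$ of internal nodes *rooted* if it contains all ancestors of its elements; it may be empty. Performing the splits in $T$ gives a partition $M_T$ with $|T|+1$ cells. These partitions form $\mathcal M_n^2$.

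**Theorem 3.1.** *Let $c>0$.*

*(i) Let $K>\kappa(c)$ and $N_{min}\ge c\log n$. Let $\mathcal M_n$ be any collection built from $M_0$, with weights $w_M\ge0$ such that $\sum_Me^{-w_M}\le\Sigma$. If*
$$p(M)\ge K\left(\sqrt{|M|}+\sqrt{2w_M}\right)^2,$$
*then (1) holds for every $s$ with an additional term $C\Sigma/n$, where $C=C(P,c,K)$.*

*(ii) Let $0\le K<\kappa(c)$. There are collections built from the regular partition, with weights satisfying $\Sigma\le2$ and vanishing on the one-cell partition, for which every penalty with*
$$p(M)\le2Kw_M+\beta\sqrt{|M|w_M}+\beta|M|$$
*overfits, whatever the constant $\beta\ge0$.*

Under Sauvé's condition $N_{min}\ge(\log n)^2$, every $K>1$ is thus admissible, as for Gaussian errors. On the other hand, if $P$ is not sub-Gaussian, no penalty of her form with fixed constants remains valid when her condition is replaced by a lower bound of order $o(\log n)$.

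**Theorem 3.2.** *In Example 1, let $p(M)=|M|\left(\alpha\log(D_0/|M|)+\beta\right)$. If $\alpha>\kappa(c)$ and $\beta\ge\beta_0(P,c,\alpha)$, then (1) holds for every $s$, with $C=C(P,c,\alpha)$. If $0\le\alpha<\kappa(c)$, the procedure overfits for every $\beta\ge0$.*

For Example 2, we need a family of curves that do not depend on $P$. Put i.i.d. standard Gaussian variables $\xi_v$ on the infinite binary tree, and let
$$X_\alpha=\sup_T\sum_{v\in T}(\xi_v^2-\alpha)\in[0,\infty],$$
where $T$ ranges over finite rooted sets. For $0<\lambda<1/2$ and $0\le u\le1$, define
$$\phi_\alpha(\lambda)=\frac{e^{-\lambda\alpha}}{\sqrt{1-2\lambda}},\qquad m_\alpha(\lambda)=2\phi_\alpha(\lambda)\,\mathbb Ee^{\lambda X_\alpha},\qquad \Gamma_\alpha(u)=\sup_{0<\lambda<1/2}\frac{u-\log_2^+m_\alpha(\lambda)}{\lambda}.$$
Since $m_\alpha(\lambda)\ge2e^{-\lambda(\alpha-1)}$ and $\log_2^+m_\alpha\ge u\log_2m_\alpha$,
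$$\Gamma_\alpha(u)\le u(\alpha-1)/\log2.\tag{5}$$
As a supremum of affine functions, $\Gamma_\alpha$ is therefore either identically $-\infty$, or convex, continuous and nondecreasing on $[0,1]$. It is also nondecreasing in $\alpha$. Set
$$\alpha^*(c)=\inf\left\{\alpha>0:\ g_c(u)\le\Gamma_\alpha(u)\text{ for all }u\in[0,1]\right\}.$$

**Theorem 3.3.** *In Example 2, let $p(M)=\alpha|M|$ and $c>0$.*

*(i) If $\alpha>\alpha^*(c)$, then (1) holds with $C=C(P,c,\alpha)$, for every $s$ and every tree with $N_{min}\ge c\log n$.*

*(ii) If $0<\alpha<\alpha^*(c)$, the procedure overfits on a sequence of complete binary trees with $N_{min}=\lceil c\log n\rceil$.*

The criterion can be read as follows. A fraction of about $n^{-u}$ of the leaves offer a gain $g_c(u)\log n$, and $\Gamma_\alpha(u)\log n$ is the net price of reaching one of them.

Let $\alpha_G=\inf\{\alpha:\inf_\lambda m_\alpha(\lambda)\le1\}$. The next result shows that $\alpha_G$ is the threshold for Gaussian errors, and describes how $\alpha^*(c)$ departs from it.

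**Proposition 3.4.** *We have $3.6\le\alpha_G\le5.5$ and*
$$\max\{\alpha_G,\ 1+\kappa(c)\log4\}\le\alpha^*(c)\le\max\{\alpha_G,\ (\alpha_G-1)\kappa(c)\}.$$
*In particular, $\alpha^*(c)=\alpha_G$ whenever $\kappa(c)\le11/9$. If $P$ is not sub-Gaussian, then $\alpha^*(c)=1+\kappa(c)\log4+o(1)$ as $c\to0$.*

For Laplace errors, $I$ is parametrized by $a^2=2z(1+z)$ and $I=2z-\log(1+z)$, $z>0$. The bounds $z^2/(2+2z)\le z-\log(1+z)<z^2$ give $2I<a^2\le2I+I^2$, so $1<\kappa(c)\le1+1/(2c)$. The change-point threshold then exceeds its Gaussian value for every $c$, whereas the CART threshold equals its Gaussian value for all $c\ge9/4$.

The function $\alpha^*$ also determines the remainder term when the leaves are too small for the penalty.

**Corollary 3.5.** *Let $0<\gamma<1$, $p(M)=\alpha|M|$, and consider trees with $N_{min}\ge\gamma c\log n$. If $\alpha>\alpha^*(c)$, then (1) holds for all these trees and all $s$, with an additional term $Cn^{-\gamma}$. If $0<\alpha<\alpha^*(c)$, there are such trees and $\delta>0$ for which, at $s=0$, the loss exceeds $n^{\delta-\gamma}$ with probability tending to one.*

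**Remark 3.6.** The lower bounds concern penalized least squares, not arbitrary estimators. We make no claim at the thresholds themselves. Our constants $C$, unlike the leading constant in [14], are not explicit.

## 4. Two comparison inequalities

As in [14], we truncate the cell sums. We then compare the truncated sums with Gaussian variables in the convex order. Such a comparison holds for all sub-Gaussian vectors up to a universal constant [17], but here we need the sharp constant.

Given $r>0$, call $J$ *bad* if $Z_J^2>|J|A(r)^2$, and *good* otherwise. Let $\mu_J=\mathbb E(Z_J\mid J\text{ good})$.

**Lemma 4.1.** *Let $\omega>\kappa(1/r)$. If $|J|$ is large enough, then $\mu_J^2\le8e^{-r|J|}$, and for every convex $f$,*
$$\mathbb E\left(f(Z_J-\mu_J)\mid J\text{ good}\right)\le\mathbb Ef(\sqrt\omega\,\xi).$$

*Proof.* By (2), $J$ is good with probability at least $1/2$ when $|J|$ is large. The bound on $\mu_J$ follows from $\mathbb EZ_J=0$ and the Cauchy–Schwarz inequality.

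Let $V$ have the conditional law of $Z_J-\mu_J$. Since $V$ is centered, it suffices [15, Section 3.A] to show that
$$\mathbb E(\pm V-t)_+\le\mathbb E(\sqrt\omega\,\xi-t)_+\qquad(t\ge0).\tag{6}$$
Write $\kappa=\kappa(1/r)$. For $z^2\le|J|A(r)^2$, apply (2) with $z^2/(2\kappa|J|)\le r$ in place of $r$. This gives $\mathbb P(|Z_J|>z\mid J\text{ good})\le4e^{-z^2/(2\kappa)}$, a bound which is trivial for larger $z$. As $\kappa<\omega$ and $\mu_J\to0$, (6) holds for $t\ge t_0$, with $t_0$ independent of $J$.

As $|J|\to\infty$, $V$ converges in law to $\xi$, with bounded second moment. The left side of (6) thus converges uniformly on $[0,t_0]$ to $\mathbb E(\xi-t)_+$. This limit is strictly smaller than the right side, because $\omega>1$. ∎

For $l\in M_0$, let $Z''_l=Z_l$ if $l$ is bad and $Z''_l=\mu_l$ otherwise. These variables are independent and centered. Put
$$\varepsilon''=\sum_{l\in M_0}Z''_l\,|l|^{-1/2}\mathbf 1_l,\qquad\varepsilon'=\Pi_{M_0}\varepsilon-\varepsilon''.$$
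Given $\varepsilon''$, the values of $\varepsilon'$ on the cells of $M_0$ are independent, and they vanish on bad cells. Apply Lemma 4.1 on good cells and Jensen's inequality on bad cells, one cell at a time. For $N_{min}$ large and $f$ convex, we get
$$\mathbb E\left(f(\varepsilon')\mid\varepsilon''\right)\le\mathbb Ef(\sqrt\omega\,\Pi_{M_0}G).\tag{7}$$

Now let $N_{min}\ge c\log n$ and $K>\kappa(c)$. Choose $r>1/c$ and $\omega$ with $\kappa(1/r)<\omega<K$. Then $\mathbb E\|\varepsilon''\|^2\to0$, by (2) and Hölder's inequality. Moreover, $\|\Pi_S\varepsilon\|^2\le(K/\omega)\|\Pi_S\varepsilon'\|^2+C\|\varepsilon''\|^2$ for $S\subset S_{M_0}$. Hence, uniformly over finite families of subspaces $S\subset S_{M_0}$ and real numbers $q_S$,
$$\mathbb E\max_S\left\{\|\Pi_S\varepsilon\|^2-q_S\right\}\le\mathbb E\max_S\left\{K\|\Pi_SG\|^2-q_S\right\}+o(1).\tag{8}$$

For trees, (8) only yields the sufficient condition $\alpha>\kappa(c)\alpha_G$. To reach $\alpha^*(c)$ we take $r$ small. Bad leaves then do occur, and the second inequality controls their effect.

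**Lemma 4.2.** *Suppose that $\Gamma=\Gamma_\alpha$ vanishes at $0$ and is positive on $(0,1]$, and let $\delta>0$. On a binary tree with at most $n$ leaves, consider independent variables: standard Gaussian $\xi_v$ at the internal nodes, and $W_l\in[0,\Gamma(1)\log n]$ at the leaves, with*
$$\mathbb P\left(W_l>\Gamma(u)\log n\right)\le n^{-u-\delta}\qquad(0\le u\le1).\tag{9}$$
*Then, for $n\ge n_0(\alpha,\delta)$,*
$$\mathbb E\max_T\Big\{\sum_{v\in T}(\xi_v^2-\alpha)+\sum_{l\in M_T\cap M_0}W_l\Big\}\le\mathbb EX_\alpha+1<\infty.$$

## 5. Proof of Lemma 4.2

We omit the index $\alpha$ from $m$ and $\phi$. The maximum is the value at the root of the recursion
$$U_l=W_l,\qquad U_v=(U_{v0}+U_{v1}+\xi_v^2-\alpha)_+,$$
where $v0$ and $v1$ are the children of $v$. Let $U_v^0\le U_v$ be the solution when all $W_l$ are replaced by $0$. It is stochastically smaller than $X_\alpha$. Call $v$ *active* if $U_v>U_v^0$. An active internal node has an active child, and satisfies $U_v=U_{v0}+U_{v1}+\xi_v^2-\alpha$.

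We use a different exponential moment for each size of $W_l$. Fix an integer $q\ge8/\delta$ and put $u_j=j/q$. For $1\le j\le q$, since $\Gamma(u_j)>0$, we can choose $\lambda_j$ with
$$m(\lambda_j)<2,\qquad\lambda_j\Gamma(u_j)+\log_2^+m(\lambda_j)\le u_j+1/q.$$
In particular $\mathbb EX_\alpha<\infty$.

An active leaf has *type* $j$ if $\Gamma(u_{j-1})<W_l/\log n\le\Gamma(u_j)$. An active internal node inherits the type of the active child whose $\lambda_j$ is smallest, with ties resolved to the left. Put
$$\Delta_{v,j}=\mathbb E\left(e^{\lambda_jU_v}\mathbf 1_{\{v\text{ active of type }j\}}\right),\qquad\Delta_v=\sum_j\Delta_{v,j}.$$
At a leaf, (9) gives
$$\Delta_{l,j}\le n^{\lambda_j\Gamma(u_j)-u_{j-1}-\delta}\le n^{-\log_2^+m(\lambda_j)-3\delta/4}.\tag{10}$$
If $v$ inherits type $j$ from one child, the other child is either inactive or of a type $i$ with $\lambda_i\ge\lambda_j$. By independence, with $F_j=\mathbb Ee^{\lambda_jX_\alpha}\ge1$,
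$$\Delta_{v,j}\le\phi(\lambda_j)\left[\Delta_{v0,j}(F_j+\Delta_{v1})+\Delta_{v1,j}(F_j+\Delta_{v0})\right].\tag{11}$$

Choose $\eta>0$ such that $\log_2(1+\eta)\le\delta/4$ and $\bar m_j:=(1+\eta)m(\lambda_j)\le2$ for all $j$. Take $n$ so large that $qn^{-\delta/2}\le\eta$. We show by induction from the leaves that $\Delta_{v,j}\le n^{-\delta/2}$ for all $j$.

Suppose that this holds strictly below $v$. Then (11) gives $\Delta_{w,j}\le(\bar m_j/2)(\Delta_{w0,j}+\Delta_{w1,j})$ at $w=v$ and at all internal nodes below it. If $d_l$ is the distance from $v$ to a descendant leaf $l$, it follows that
$$\Delta_{v,j}\le\sum_l(\bar m_j/2)^{d_l}\Delta_{l,j}.$$
Let $\tau=\log_2^+\bar m_j\in[0,1]$. Since $\sum_l2^{-d_l}=1$ and there are at most $n$ leaves, Hölder's inequality gives
$$\sum_l(\bar m_j/2)^{d_l}\le\sum_l(2^{-d_l})^{1-\tau}\le n^\tau\le n^{\log_2^+m(\lambda_j)+\delta/4}.$$
Together with (10), this completes the induction. Finally, $\mathbb EU_v\le\mathbb EU_v^0+\sum_j\Delta_{v,j}/\lambda_j$, and the last sum tends to $0$. ∎

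## 6. Proof of the theorems

### 6.1. A common reduction

Fix $M$ and $\omega>1$. By the definition of $\hat M$,
$$\|s-\hat s_{\hat M}\|^2+p(\hat M)\le\|s-s_M\|^2+p(M)+2\langle\varepsilon,\hat s_{\hat M}-s_M\rangle.$$
The last term is at most $\omega\|\Pi_{S_M+S_{\hat M}}\varepsilon\|^2+\omega^{-1}\|\hat s_{\hat M}-s_M\|^2$. Also, $\|\hat s_{\hat M}-s_M\|^2\le\sqrt\omega\,\|s-\hat s_{\hat M}\|^2+C_\omega\|s-s_M\|^2$. Therefore
$$(1-\omega^{-1/2})\|s-\hat s_{\hat M}\|^2\le C'_\omega\|s-s_M\|^2+p(M)+\max_{M'}\left\{\omega\|\Pi_{S_M+S_{M'}}\varepsilon\|^2-p(M')\right\}.\tag{12}$$
The maximum has expectation at most $\omega n$. Bounded values of $n$ can thus be absorbed in $C$, and we assume from now on that $n$ is large.

In both examples, the common refinement $M\vee M'$ belongs to the collection and has at most $|M|+|M'|$ cells. Since $p(M)/|M|$ is nonincreasing in $|M|$, we have $p(M\vee M')\le p(M)+p(M')$. So, in these examples, (1) follows as soon as, for some $\omega>1$,
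$$\mathbb E\max_M\{\omega\chi_M^2-p(M)\}\le C.\tag{13}$$

### 6.2. Proof of Theorems 3.1 and 3.2

**Upper bound in Theorem 3.1.** By Gaussian concentration, with probability at least $1-\Sigma e^{-x}$, every $M'$ satisfies
$$\|\Pi_{S_M+S_{M'}}G\|\le\sqrt{|M'|}+\sqrt{2w_{M'}}+\sqrt{|M|}+\sqrt{2x}.$$
Choose $K'>\kappa(c)$ and $\omega>1$ with $\omega K'<K$. Apply (8) with $K'$, square the last inequality and integrate in $x$. The maximum in (12) then has expectation at most $C(|M|+\Sigma)$, as required.

**Upper bound in Theorem 3.2.** By (8) and (13), it suffices to show that, for each $\alpha'>1$, there is $\beta'$ such that
$$\mathbb E\max_M\left\{\|\Pi_MG\|^2-|M|\left(\alpha'\log(D_0/|M|)+\beta'\right)\right\}\le C.\tag{14}$$
As in multiscale change-point analysis [18], we locate each endpoint only at the scale of the adjacent segments. Let $M$ have endpoints $0=t_0<\dots<t_D=n$, and put $k_i=\lfloor\log_2((t_i-t_{i-1})/N)\rfloor$. The *label* of $M$ consists of the $k_i$ and of the integers $\lfloor t_i/(N2^{\min(k_i,k_{i+1})})\rfloor$, $1\le i<D$.

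We count the labels. As $\sum2^{k_i}\le D_0$, we have $\sum k_i\le D\log_2(D_0/D)$. For any $\eta>0$, there are thus at most $(D_0/D)^{\eta D}(1-2^{-\eta})^{-D}$ sequences $(k_i)$. Given this sequence and the preceding integers, $t_i$ lies in a known interval of length $2N2^{k_i}$. Its integer therefore takes at most $3\cdot2^{(k_i-k_{i+1})_+}$ values.

Let $R$ be the set of first indices of the maximal strictly decreasing runs of $(k_i)$ with at least two terms. Then $|R|\le D/2$, and by the inequality of arithmetic and geometric means,
$$\prod_{i<D}2^{(k_i-k_{i+1})_+}\le\prod_{i\in R}2^{k_i}\le(2eD_0/D)^{D/2}.$$
The logarithm of the number of labels is at most $H_D=(\frac12+\eta)D\log(D_0/D)+C_\eta D$.

For a fixed label, the $i$th segment has at least $N2^{k_i}$ points and lies in a fixed interval of $3N2^{k_i}$ points. Doob's inequality, applied to each segment, gives $\mathbb E\max\|\Pi_MG\|^2\le48D$, the maximum being over partitions with this label. The map $G\mapsto\max\|\Pi_MG\|$ is $1$-Lipschitz. Hence, with probability at least $1-e^{-x}$, every $M$ satisfies
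$$\|\Pi_MG\|\le\sqrt{48|M|}+\sqrt{2(H_{|M|}+|M|+x)}.$$
For $\eta$ small, this implies (14).

**Lower bounds.** Let $K<\kappa(c)$. Choose $u\in(0,1)$ and $g$ with $2Ku<g<g_c(u)$, and put $D=\lfloor n^{1-u}/\log^2n\rfloor$. Then $\log(D_0/D)\sim u\log n$. By (3) and independence, with probability tending to one, $D$ of the first $D_0-1$ cells satisfy $Z_l^2\ge g\log n$. Any partition having these among its cells satisfies $\chi_M^2\ge gD\log n$.

For Theorem 3.1, associate with each subset $E$ of the first $D_0-1$ cells the partition made of the cells of $E$ and the complement of their union. Give it weight $|E|+\log\binom{D_0}{|E|}$, so that $\Sigma\le2$. When $|E|=D$, we have $p(M)\le(2Ku+o(1))D\log n$.

For Theorem 3.2, take $K=\alpha$. Isolating the $D$ cells requires at most $2D+1$ intervals, and the same bound on $p(M)$ holds. In both cases, (4) shows that the procedure overfits. ∎

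### 6.3. Proof of Theorem 3.3(i)

As in [9], let $\psi_v$ be a unit vector supported by the node $v$, constant on each child, and with sum zero. These vectors are orthonormal, and
$$\|\Pi_{M_T}y\|^2=\frac1n\Big(\sum_iy_i\Big)^2+\sum_{v\in T}\langle y,\psi_v\rangle^2.\tag{15}$$
By (13), it suffices to prove that, for every $\alpha>\alpha^*(c)$,
$$\mathbb E\max_M\{\chi_M^2-\alpha|M|\}\le C.\tag{16}$$
We use only that the tree has at most $n$ leaves, each with at least $c\log n$ points.

Choose $\alpha_0>\alpha^*(c)$, $\omega>1$ and $\rho>0$ with
$$\omega^2\alpha_0+16\rho\,\frac{\omega}{\omega-1}\le\alpha.$$
Write $\Gamma=\Gamma_{\alpha_0}$. Then $\Gamma\ge g_c$, and $\Gamma(0)=0$ by (5). Choose $r<1/c$ with $\kappa(1/r)<\omega$, and use the decomposition of Section 4. For a node $J$, write $Z_J=Z'_J+Z''_J$ accordingly.

**Step 1: bad leaves inside large cells.** Take $\theta>0$ with $\log\mathbb Ee^{\pm4\theta\varepsilon_1}\le r/2$, and let $V_l=\sqrt{|l|}\,Z''_l$. By the Cauchy–Schwarz inequality and (2), the contribution of the bad event to $\mathbb E(V_l^2e^{\theta|V_l|})$ is $O(e^{-r|l|/4})$. The contribution of the good event tends to $0$ by Lemma 4.1. Since $V_l$ is centered, $\mathbb Ee^{tV_l}\le e^{\rho t^2/2}$ for $|t|\le\theta$ and $n$ large.

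A node $J$ contains at most $|J|$ leaves. With $y_J=\rho^2\theta^2|J|$, Chernoff's bound gives
$$\mathbb P\left((Z''_J)^2>y\right)\le\begin{cases}2e^{-y/(2\rho)},&y\le y_J,\\2e^{-\theta\sqrt{y|J|}/2},&y\ge y_J.\end{cases}$$
Let $Q_J=\min\{(Z''_J)^2,y_J\}$, so that $\mathbb Ee^{Q_J/(4\rho)}\le3$. The $Q_J$ of a given partition are independent, and at most $4^D$ partitions in $\mathcal M_n^2$ have $D$ cells. As $\sum_{D\ge1}(12e^{-4})^D<1$, Jensen's inequality yields
$$\mathbb E\max_M\Big\{\sum_{J\in M}Q_J-16\rho|M|\Big\}\le0.\tag{17}$$
Call $J$ *large* if $|J|>B\log n$, where $B=8/(\rho\theta^2)$, and *small* otherwise. Integrating the second tail bound gives
$$\sum_{J\text{ large}}\mathbb E\left((Z''_J)^2-y_J\right)_+\le\sum_{J\text{ large}}Ce^{-\rho\theta^2|J|/4}\le2C/n.\tag{18}$$

**Step 2: bad leaves inside small cells.** Given $M$, split into leaves every small cell containing a bad leaf, and call the result $\tilde M$. Then $\chi_M^2\le\chi_{\tilde M}^2$, and each cell that is split produces at most $B/c$ leaves. Put
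$$W_l=\omega^{-2}\left(Z_l^2+\alpha B/c\right)\mathbf 1_{\{l\text{ bad}\}}.$$
A cell $J$ of $\tilde M$ that is not a bad leaf is either large, or small with only good leaves. In the second case $(Z''_J)^2\le\sum_{l\subset J}\mu_l^2\le y_J$. On all these cells we use $Z_J^2\le\omega(Z'_J)^2+\frac\omega{\omega-1}(Z''_J)^2$. This gives
$$\begin{aligned}\chi_M^2-\alpha|M|\le{}&\omega\|\Pi_{\tilde M}\varepsilon'\|^2-\omega^2\alpha_0|\tilde M|+\omega^2\sum_{l\in\tilde M\cap M_0}W_l\\&+\frac\omega{\omega-1}\Big(\sum_{J\in\tilde M}Q_J-16\rho|\tilde M|+\sum_{J\text{ large}}\left((Z''_J)^2-y_J\right)_+\Big).\end{aligned}$$
The $W_l$ are functions of $\varepsilon''$, and the maximum of the first line over all partitions is convex in $\varepsilon'$. By (7), (15), (17) and (18), the left side of (16) is at most
$$C+\omega^2\,\mathbb E\max_T\Big\{\sum_{v\in T}(\xi_v^2-\alpha_0)+\sum_{l\in M_T\cap M_0}W_l\Big\},\tag{19}$$
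where the $\xi_v$ are i.i.d. standard Gaussian and independent of the $W_l$.

**Step 3: the tail of $W_l$.** Write $|l|=c'\log n$, with $c'\ge c$. By convexity of $\Gamma$,
$$g_{c'}(u)=\frac{c'}c\,g_c\Big(\frac{cu}{c'}\Big)\le\frac{c'}c\,\Gamma\Big(\frac{cu}{c'}\Big)\le\Gamma(u).$$
Apply (2) at level $\sqrt\omega\,u/c'$ and use $A(\sqrt\omega\,x)\le\sqrt\omega A(x)$. We obtain
$$\mathbb P\left(Z_l^2>\omega\Gamma(u)\log n\right)\le2n^{-\sqrt\omega\,u}.$$
Let $u_0=cr/2$. For $u\ge u_0$ and $n$ large, it follows that $\mathbb P(W_l>\Gamma(u)\log n)\le2n^{-\sqrt\omega\,u}$. For $u<u_0$, we use $\mathbb P(W_l>0)\le2n^{-2u_0}$. Thus (9) holds with $\delta=\frac12u_0\min(1,\sqrt\omega-1)$.

Each moment of $W_l$ is uniformly bounded. Hölder's inequality and (9) at $u=1$ therefore give $\sum_l\mathbb E(W_l-\Gamma(1)\log n)_+\to0$. We may thus truncate the $W_l$ at $\Gamma(1)\log n$ in (19), and Lemma 4.2 proves (16). ∎

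### 6.4. Proof of Theorem 3.3(ii)

We construct so many inexpensive branches that some of them end at an atypical leaf.

**Step 1: choice of parameters.** Since $\alpha<\alpha^*(c)$, the continuity properties of $\Gamma_\alpha$ and $g_c$ provide $u\in(0,1)$ and $g>0$ with $\Gamma_\alpha(u)<g<g_c(u)$. Set $m_\alpha(0)=2$, and $m_\alpha=\infty$ on $[1/2,\infty)$. Then
$$\log_2m_\alpha(\lambda)>u-\lambda g\qquad(0\le\lambda\le u/g).\tag{20}$$
Define $X^{(j)}$ like $X_\alpha$, using only the first $j$ levels of the tree. Let $V=\min(X^{(j)}+\xi^2,j)-\alpha$, with $\xi$ independent of $X^{(j)}$. The continuous convex functions $f_j(\lambda)=\log_2(2\mathbb Ee^{\lambda V})$ increase to $\log_2m_\alpha$ on $[0,\infty)$. By compactness, we can fix $j$ such that $f_j$ satisfies (20).

Separate strictly the epigraph of $f_j$ from the segment joining $(0,u)$ to $(u/g,0)$. The separating line cannot be vertical, so there are real numbers $d,y$ with
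$$f_j(\lambda)\ge d+y\lambda\quad(\lambda\ge0),\qquad d>u,\qquad d+yu/g>0.$$
Taking $t$ slightly larger than $u/d$, we obtain
$$0<t<1,\qquad td>u,\qquad g+ty>0.\tag{21}$$

**Step 2: inexpensive branches.** We embed a Galton–Watson process in the Gaussian tree, a classical device for branching random walks [4]. For a vertex $w$ with parent $v$ and sibling $w'$, put $V_w=\min(X^{(j)}_{w'}+\xi_v^2,j)-\alpha$, where $X^{(j)}_{w'}$ is computed in the subtree rooted at $w'$. Along any descending path, the $V_w$ are independent copies of $V$.

Fix an integer $L$. Given $v$, select the vertices $w$ lying $L$ levels below $v$ for which the $L$ increments from $v$ to $w$ sum to at least $Ly\log2$. From each of them, descend $j$ more levels along the leftmost branch. The vertices reached are the *offspring* of $v$. They depend only on the first $L+j$ levels of the subtree of $v$, so iteration defines a Galton–Watson process with bounded offspring. Its mean is
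$$\Theta_L=2^L\,\mathbb P(V_1+\dots+V_L\ge Ly\log2).$$
The Cramér–Chernoff theorem [7, Corollary 2.2.19] states that $L^{-1}\log\mathbb P(V_1+\dots+V_L\ge Lx)$ tends to $\inf_{\lambda\ge0}\{\log\mathbb Ee^{\lambda V}-\lambda x\}$. Hence $\lim L^{-1}\log_2\Theta_L\ge d$. We fix $L$ so large that (21) holds with $d$ and $y$ replaced by
$$d'=\frac{\log_2\Theta_L}{L+j},\qquad y'=\frac{Ly-\alpha j/\log2}{L+j}.$$
The process is supercritical, so the size of generation $k$ has second moment $O(\Theta_L^{2k})$. By the Paley–Zygmund inequality, this size is at least $\Theta_L^k/2$ with probability at least some $p_0>0$ independent of $k$.

Let $b$ belong to generation $k$, and put $h_1=k(L+j)$. The strict ancestors of $b$ from $v$ downwards, together with the optimal side trees used in the increments, form a set $T_b$ rooted at $v$. It lies in the first $h_1$ levels of the subtree of $v$, and
$$|T_b|\le2^jh_1,\qquad\sum_{w\in T_b}(\xi_w^2-\alpha)\ge h_1y'\log2.\tag{22}$$

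**Step 3: the tree and a coupling.** Let $N=\lceil c\log n\rceil$ and $h=\lfloor\log_2(n/N)\rfloor$. Take the complete tree of depth $h$ whose leaves are intervals of $N$ indices, the last one also receiving the remainder. Put
$$k=\lfloor th/(L+j)\rfloor,\qquad h_1=k(L+j),\qquad h_2=\lceil\sqrt h\rceil,\qquad h_0=h-h_1-h_2.$$
Call the nodes of depth $h-h_2$ *blocks*, and call the leftmost leaf of a block its *probe*.

By the Komlós–Major–Tusnády theorem [13], a sequence of at most $n$ of our errors can be coupled with i.i.d. standard Gaussian variables so that all partial sums differ by at most $C\log n$, with probability tending to one. Apply this to the errors outside the probes, in their natural order. Complete with independent Gaussian variables on the probes. We obtain a standard Gaussian vector $G$ that is independent of the errors on the probes.

A node $J$ of depth at most $h-h_2$ has at least $2^{h_2}$ points, of which a fraction at most $2^{-h_2}$ lie in probes. Apply Bernstein's inequality to $\varepsilon_i-G_i$ on these points, and take a union bound. With probability tending to one, all such nodes satisfy $|Z_J-G_J|\le C2^{-h_2/2}\log n$ and $|G_J|\le2\sqrt{\log n}$. Since $2^{h_2}$ grows faster than any power of $\log n$, we then have, uniformly over these nodes,
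$$Z_J^2=G_J^2+o(1),\qquad2^{-h_2/2}Z_J=o(1).\tag{23}$$

**Step 4: the partition.** Run the process of Step 2 from each node $v$ of depth $h_0$, with $\xi_w=\langle G,\psi_w\rangle$. Its generation $k$ consists of blocks. Call $v$ *successful* if one of these blocks has a probe $l$ with $Z_l^2\ge g\log n$.

These events are independent. Since $\Theta_L^k=n^{td'+o(1)}$ and $td'>u$, (3) shows that each has probability at least $p_0/2$ for $n$ large. With probability tending to one, their number $\nu$ is thus at least $p_02^{h_0}/4=n^{1-t+o(1)}$.

Choose one such block $b$ for each successful $v$. Let $M$ be obtained by splitting all nodes of depth less than $h_0$ and all nodes of the corresponding sets $T_b$. Then $|M|=O(\nu\log n)$, and (15), (22) and (23) give
$$\chi_M^2-\alpha|M|\ge\nu\,(ty'-o(1))\log n.$$
Each chosen block is a cell of $M$. Split it along its leftmost branch until its probe $l$ is isolated, and call the resulting partition $M'$. This adds $\nu h_2=o(\nu\log n)$ cells. Keeping only the coordinates in the chosen probes, we get
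$$\chi_{M'}^2-\chi_M^2=\|\Pi_{M'}\varepsilon-\Pi_M\varepsilon\|^2\ge\sum_b\Big(Z_l-\sqrt{|l|/|b|}\,Z_b\Big)^2\ge\nu\,(g-o(1))\log n.$$
Therefore, with probability tending to one,
$$\chi_{M'}^2-\alpha|M'|\ge\nu\,(g+ty'-o(1))\log n\ge n^{(1-t)/2}.\tag{24}$$
We conclude with (4). ∎

### 6.5. Proof of Proposition 3.4 and Corollary 3.5

**The proposition.** For $\alpha>1$, the minimum of $\phi_\alpha$ is $\sqrt\alpha\,e^{-(\alpha-1)/2}$, attained at $\lambda_\alpha=(\alpha-1)/(2\alpha)$. It exceeds $1/2$ for $\alpha=3.6$, so $\alpha_G\ge3.6$. Rooted sets are counted by the Catalan numbers $C_k$, whence
$$\mathbb Ee^{\lambda X_\alpha}\le\sum_{k\ge0}C_k\,\phi_\alpha(\lambda)^k.\tag{25}$$
If $\phi_\alpha(\lambda)\le1/4$, this sum is at most $2$, and $m_\alpha(\lambda)\le1$. This occurs for $\alpha=5.5$ and $\lambda=\lambda_\alpha$.

If $g_c\le\Gamma_\alpha$, the case $u=0$ gives $\inf m_\alpha\le1$, and (5) gives $\alpha\ge1+\kappa(c)\log4$. This proves the lower bound.

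Let $\alpha>\alpha_G$. The function $m_\alpha$ is lower semicontinuous and bounded below by $2\phi_\alpha$, so $m_\alpha(\lambda)\le1$ for some $\lambda$. We may take $\lambda\le\lambda_\alpha$, because $m_\alpha$ is nondecreasing beyond $\lambda_\alpha$. For $t\ge1$, the inequality $\xi^2-t\alpha\le t(\xi^2-\alpha)$ gives $m_{t\alpha}(\lambda/t)\le1$. Thus
$$\Gamma_{t\alpha}(u)\ge tu/\lambda\ge2u\,t\alpha/(\alpha-1),$$
which is at least $g_c(u)$ when $t\alpha\ge(\alpha-1)\kappa(c)$. Letting $\alpha\downarrow\alpha_G$ gives the upper bound.

Finally, suppose that $\kappa=\kappa(c)\to\infty$. Fix $\eta>0$, and put $\alpha=1+\kappa\log4+\eta$ and $\lambda=1/(2\kappa)$. By Jensen's inequality and (25),
$$\log\mathbb Ee^{\lambda X_\alpha}\le4\lambda\log\mathbb Ee^{X_\alpha/4}=o(\lambda).$$
So $\log m_\alpha(\lambda)=-\eta\lambda+o(\lambda)<0$. Hence $\Gamma_\alpha(u)\ge2\kappa u\ge g_c(u)$, and $\alpha^*(c)\le\alpha$. ∎

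**The corollary.** Let $\alpha>\alpha^*(c)$ and $n'=\lfloor n^\gamma\rfloor$. In the tree of internal nodes, repeatedly detach a minimal descendant subtree having at least $n'/3$ remaining vertices. This produces $O(n/n')$ connected pieces, each with fewer than $n'$ vertices. Each piece is the set of internal nodes of a tree with at most $n'$ leaves, each containing at least $c\log n'$ points. So (16) applies to it.

A rooted set meets each piece in a rooted set of that piece. By (15), the left side of (16) for the whole tree is $O(n^{1-\gamma})$. Section 6.1 then gives the upper bound.

For the lower bound, let $n'=\lceil n^\gamma\rceil$. Join, by any binary tree, $\lfloor n/n'\rfloor-1$ copies of the tree of Section 6.4 on $n'$ points and one leaf holding the remaining points. With probability tending to one, (24) holds, with $n'$ in place of $n$, in at least half of the copies. Use the corresponding partitions there, and leave the other copies unsplit. The resulting value of $\chi_M^2-\alpha|M|$ is at least of order $n^{1-\gamma+\gamma(1-t)/2}$, and (4) concludes. ∎
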